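\documentclass[12pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}

\let\eps\varepsilon
\newcommand*{\defeq}{:=}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\one}{\mathbf{1}}
\DeclareMathOperator{\pick}{pick}

\title{Weighted Envy-Freeness for Mixed Manna\\ from Rankings Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how fairly indivisible mixed manna can be divided among additive agents with unequal
entitlements when only their rankings of the items are known.
We show that ordinary rankings (with signs) guarantee weighted envy-freeness up to one item (WEF1)
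if and only if the entitlements form a divisibility chain.
We then let agents rank items by \emph{magnitude}, so that a good can be weighed against a chore.
In this model we extend picking sequences to mixed manna, and get a polynomial-time algorithm
for weighted envy-freeness up to \emph{half} a transfer, for all entitlements.
The constant $1/2$ is optimal, whereas for ordinary rankings the optimal constant is $1$.
Magnitude rankings also give WEF1 for two agents, and for any number of agents whenever
they suffice to guarantee everyone a non-negative value.
However, they cannot guarantee WEF1 for three agents with certain entitlements,
or for four or more agents with almost any entitlements.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In fair division of \emph{mixed manna}, $m$ indivisible items are to be shared by $n$ agents,
each of whom may like some items and dislike others.
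Agent $i$ has an additive valuation $v_i$ and an entitlement $w_i > 0$,
and she envies agent $j$ in an allocation $A$ if $v_i(A_i)/w_i < v_i(A_j)/w_j$.
An allocation is WEF1 if each such envy can be ended by deleting one item from one of the two bundles,
and WEF1T if it can be ended by transferring one item between them.

Fairness can often be achieved without asking agents for any numbers.
For goods alone, for chores alone, and for mixed manna with equal entitlements,
picking sequences find a WEF1 allocation from the agents' rankings and the signs of their values.
Garg and Sharma \cite{GS} showed that this fails for mixed manna with unequal entitlements:
they gave four instances with the same rankings and no common WEF1 allocation.
WEF1 allocations have since been shown to always exist \cite{Teh,LLTZ},
but the algorithms need the signs of sums of many item values.

The example in \cite{GS} has a special feature.
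Its chore is the least significant item in two of the instances, and the most significant in the other two.
An ordinary ranking hides this difference, since it puts every good above every chore.
Yet a person can easily say whether she would do a given chore to get a given good.
So we ask: \emph{does the impossibility survive if agents rank the items by absolute value?}
We call such a ranking, together with the signs, a \emph{magnitude ranking}.
It reveals exactly the signs of $v_i(s)$, $v_i(s) - v_i(t)$, and $v_i(s) + v_i(t)$ for all items $s$ and $t$.

\subsection{Our Results}

In Section~\ref{sec:ord}, we determine what ordinary rankings can do.
They guarantee WEF1 iff the entitlements form a \emph{divisibility chain},
i.e., of any two entitlements, one is an integer multiple of the other (Theorem~\ref{thm:chain}).
If some two entitlements have an irrational ratio, then the one transfer in WEF1T
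cannot be reduced to any smaller fraction of a transfer (Theorem~\ref{thm:tight}).

Section~\ref{sec:mag} contains our main algorithm, which uses only magnitude rankings.
It is a single picking sequence for goods and chores together.
In each turn, an agent takes an alternating chain of goods and chores,
found by the greedy algorithm in a matroid. We obtain the following in polynomial time.
\begin{enumerate}
\item For every instance, an allocation that is weighted envy-free up to half a transfer
    (Theorem~\ref{thm:half}). The constant $1/2$ is optimal.
\item A WEF1 allocation that gives everyone a non-negative value, whenever the rankings suffice
    to guarantee non-negative values at all (Theorem~\ref{thm:covered}).
\item A WEF1 allocation for every instance with two agents (Theorem~\ref{thm:two}).
\end{enumerate}
WEF1 does not imply the first guarantee, and we know of no earlier proof that
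such allocations of mixed manna exist, even when the valuations are given.

In Section~\ref{sec:hard}, we show that the impossibility returns with more agents.
Magnitude rankings cannot guarantee WEF1 for $n \ge 4$ agents whose entitlements are
linearly independent over $\mathbb{Q}$ (Theorem~\ref{thm:four}),
or for three agents with certain entitlements (Theorem~\ref{thm:three}).
Hence, every general algorithm for WEF1 must use more than comparisons between two items.

\subsection{Related Work}

Table~\ref{table:results} lists the closest earlier results alongside ours.

\begin{table}[htb]
\centering
\caption{Fairness for additive valuations, by the information available.}
\vspace{0.5em}
\label{table:results}
\small
\begin{tabular}{cccccc}
\toprule
notion & items & information & constraints & achievable & source
\\ \midrule
   WEF1 & goods & ordinary & -- & yes & \cite{CISZ}
\\ WEF1 & chores & ordinary & -- & yes & \cite{WZZ,SHY}
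\\ EF1 & mixed & ordinary & equal $w$ & yes & \cite{ACIW}
\\ WEF1T & mixed & ordinary & -- & yes & \cite{GS}
\\ WEF1 & mixed & ordinary & $n=2$, some $w$ & no & \cite{GS}
\\ WEF1 & mixed & valuations & -- & yes & \cite{Teh,LLTZ}
\\ \midrule
   WEF1 & mixed & ordinary & -- & iff $w$ is a chain & Thm.~\ref{thm:chain}
\\ WEF$\frac12$T & mixed & magnitude & -- & yes & Thm.~\ref{thm:half}
\\ WEF1 & mixed & magnitude & covered, or $n=2$ & yes & Thms.~\ref{thm:covered}, \ref{thm:two}
\\ WEF1 & mixed & magnitude & $n \ge 4$, almost all $w$ & no & Thm.~\ref{thm:four}
\\ WEF1 & mixed & magnitude & $n = 3$, some $w$ & no & Thm.~\ref{thm:three}
\\ \bottomrule
\end{tabular}
\end{table}

Envy-freeness up to fractions of an item comes from Chakraborty, Segal-Halevi, and Suksompong \cite{CSS},
who defined WEF$(x,y)$ for goods and achieved WEF$(x,1-x)$ by picking sequences.
We use their sequences, extended to negative times.
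For mixed manna, WEF1T is compatible with fractional Pareto optimality, and also with
ex-ante weighted envy-freeness \cite{LLTZ}.
Barman and Verma \cite{BV} combine efficiency with other weighted one-item relaxations.

Merging goods and chores into \emph{meta-goods} is an idea from \cite{ALMS,ABL},
and it underlies both existence proofs for WEF1 \cite{Teh,LLTZ}.
The sets picked in our algorithm play a similar role.
However, they are chosen during the picking sequence, and without adding up any values.

Rankings by magnitude appear as \emph{importance orderings} in the work of Hosseini et al.\ \cite{HSVX}
on lexicographic preferences. We require fairness for all additive valuations consistent with the ranking.
Ordinal fairness of lotteries for mixed manna with equal entitlements is studied in \cite{ABL}.

\section{Preliminaries}

Let $[t] \defeq \{1, \ldots, t\}$, and let $\one[\cdot]$ denote the indicator of a condition.

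\subsection{Fair Division Instances}

An instance consists of agents $[n]$, items $M$, additive valuations $v_i: 2^M \to \mathbb{R}$,
and entitlements $w \in \mathbb{R}_{>0}^n$. We write $\delta_i \defeq 1/w_i$.
An item is a \emph{chore} if all agents value it negatively, and a \emph{good} otherwise.
So some agents may dislike a good. The sets of goods and chores are $G$ and $C$.
An allocation is a partition $A = (A_1, \ldots, A_n)$ of $M$.
Claims about running time assume that all numerical inputs are rational.

\subsection{Fairness}

For an allocation $A$ and agents $i$ and $j$, define
\begin{align*}
E_{ij} &\defeq \delta_j v_i(A_j) - \delta_i v_i(A_i),
\\ \gamma_{ij} &\defeq \max(\{0\} \cup \{v_i(t): t \in A_j\}),
\qquad \kappa_i \defeq \max(\{0\} \cup \{-v_i(t): t \in A_i\}).
\end{align*}

\begin{definition}
Let $\alpha \ge 0$. An allocation $A$ is
\begin{enumerate}
\item \emph{WEF1} if $E_{ij} \le \max(\delta_j\gamma_{ij}, \delta_i\kappa_i)$ for all $i \neq j$;
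\item \emph{WEF$\alpha$T} if $E_{ij} \le \alpha(\delta_i + \delta_j)\max(\gamma_{ij}, \kappa_i)$ for all $i \neq j$,
    i.e., any envy can be ended by transferring an $\alpha$ fraction of one item between the two bundles;
\item \emph{individually rational (IR)} if $v_i(A_i) \ge 0$ for all $i$.
\end{enumerate}
\end{definition}

For a fixed allocation, all three conditions are preserved under limits of valuations and of entitlements.

\subsection{Rankings}

\begin{definition}
Let $u$ and $v$ be additive valuations such that $u(t)$ and $v(t)$ have the same sign
(positive, zero, or negative) for each item $t$.
They are \emph{ordinally compatible} \cite{GS} if $u(s) > u(t) \iff v(s) > v(t)$ for all $s, t \in M$.
They are \emph{magnitude-compatible} if $|u(s)| > |u(t)| \iff |v(s)| > |v(t)|$ for all $s, t \in M$.

For a property X, an allocation is \emph{ord-X} (resp.\ \emph{mag-X}) if it satisfies X whenever
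each $v_i$ is replaced by an ordinally compatible (resp.\ magnitude-compatible) valuation.
\end{definition}

An algorithm that sees only $w$ and the ordinary (resp.\ magnitude) rankings guarantees X
exactly when its output is always ord-X (resp.\ mag-X).

Agent $i$'s \emph{list} $L_i$ consists of all chores and all goods $g$ with $v_i(g) \ge 0$,
in non-increasing order of $|v_i|$. Ties are broken by putting goods first, and then by a fixed order on $M$.
The lists are determined by the magnitude rankings.
We treat a list and its prefixes as sets when convenient.
For a prefix $P$ of $L_i$, a set $X$ of items, and an allocation $A$, let
\[ \nu_P(X) \defeq |X \cap P \cap G| - |X \cap P \cap C|,
\qquad e_{ij}(P) \defeq \delta_j\nu_P(A_j) - \delta_i\nu_P(A_i). \]

\begin{lemma}
\label{lem:prefix}
Let $W \ge 0$. Suppose $A_i \subseteq L_i$ and $e_{ij}(P) \le W$ for every prefix $P$ of $L_i$.
Then $E_{ij} \le W\max(\gamma_{ij}, \kappa_i)$.
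If also $\nu_P(A_i) \ge 0$ for every such $P$, then $v_i(A_i) \ge 0$ and $E_{ij} \le W\gamma_{ij}$.
\end{lemma}
\begin{proof}
Let $L_i = (t_1, \ldots, t_r)$, $P_k \defeq \{t_1, \ldots, t_k\}$, and
$a_k \defeq |v_i(t_k)| - |v_i(t_{k+1})| \ge 0$, where $v_i(t_{r+1}) \defeq 0$.
Items outside $L_i$ have negative value, so $v_i(X) \le \sum_k a_k\nu_{P_k}(X)$,
with equality if $X \subseteq L_i$.
This gives the claim about $v_i(A_i)$, and also $E_{ij} \le \sum_k a_k e_{ij}(P_k)$.

If no $e_{ij}(P_k)$ is positive, we are done.
Otherwise, let $k$ be the first index where it is positive. Then $E_{ij} \le W|v_i(t_k)|$.
The set $P_k$ contains a good of $A_j$ or a chore of $A_i$, and it contains a good of $A_j$
if $\nu_{P_k}(A_i) \ge 0$. That item has magnitude at least $|v_i(t_k)|$.
\end{proof}

\section{Ordinary Rankings}
\label{sec:ord}

We first find the entitlements for which ordinary rankings guarantee WEF1.
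Then we show that the WEF1T guarantee of \cite{GS} is optimal for these rankings.

Both impossibility proofs use the instance $\mathcal{I}_K$, which has $K$ goods, $K$ chores,
and a common valuation $v$ whose item values are distinct and non-zero.
Given an allocation and $0 \le k, \ell \le K$, let $x_p(k)$ count agent $p$'s items among the $k$ best goods,
and let $y_p(\ell)$ count her items among the $\ell$ worst chores.
For $a, b > 0$, let $u_{k,\ell}^{a,b}$ give value $a$ to these $k$ goods,
$-b$ to these $\ell$ chores, and $0$ to all other items.
The valuation $u_{k,\ell}^{a,b} + \eps v$ is ordinally compatible with $v$ for all $\eps > 0$.
Hence, an ord-WEF1 allocation is WEF1 for $u_{k,\ell}^{a,b}$, and similarly for WEF$\alpha$T.

\subsection{Characterization for WEF1}

\begin{theorem}
\label{thm:chain}
Every instance with entitlements $w$ has an ord-WEF1 allocation iff $w$ is a divisibility chain.
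\end{theorem}
\begin{proof}
Suppose $w$ is a divisibility chain, with $w_1 \le \ldots \le w_n$.
We use the picking sequences of \cite{CISZ,WZZ} with a common tie-breaking rule.
Give agent $i$ a turn at each of the times $0, \delta_i, 2\delta_i, \ldots$,
and sort all turns by time, breaking ties in favor of the smaller index.
To allocate $G$, follow this sequence. In her turn, an agent takes her best remaining good of
non-negative value, and passes if there is none.
To allocate $C$, follow the first $|C|$ turns in reverse, with each agent taking her best remaining chore.
This uses only ordinary rankings.

Fix $i < j$ and let $r \defeq w_j/w_i \in \Z$.
The turns of $i$ and $j$ form consecutive blocks, each having one turn of $i$ followed by $r$ turns of $j$.
Write $E^G$ and $E^C$ for the contributions of goods and chores to $E$, and treat a pass as an item of value 0.

Agent $i$ weakly prefers her good in a block to each of $j$'s goods in that block, so $E^G_{ij} \le 0$.
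Agent $j$ weakly prefers each of her $r$ goods in a block to $i$'s good in the next block,
so $E^G_{ji} \le \delta_i\gamma_{ji}$.
Chores are picked in reverse. So $j$ weakly prefers each of her (at most $r$) chores in a block
to $i$'s chore in that block, which gives $E^C_{ji} \le 0$.
Agent $i$ weakly prefers her chore in any block but the first to each of $j$'s $r$ chores in the previous block,
which gives $E^C_{ij} \le \delta_i\kappa_i$.
Adding up, $E_{ij} \le \delta_i\kappa_i$ and $E_{ji} \le \delta_i\gamma_{ji}$, so the allocation is WEF1.

Conversely, suppose $\mathcal{I}_K$ has an ord-WEF1 allocation $A$.
The WEF1 condition from $p$ to $q$ for the valuation $u_{k,\ell}^{w_q,w_p}$ gives
\begin{equation}
\label{eq:sum}
\Big(x_q(k) - \frac{w_q}{w_p}x_p(k)\Big) + \Big(y_p(\ell) - \frac{w_p}{w_q}y_q(\ell)\Big) \le 1
\quad\textrm{for all } p, q, k, \ell.
\end{equation}
The cases $(k, \ell) = (K, 0)$ and $(0, K)$ show that if $K$ is large,
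then every agent has at least two goods and at least one chore.

Take any two agents, and name them $p$ and $q$ so that $q$ holds the best good in $A_p \cup A_q$.
Then the first bracket in \eqref{eq:sum} equals 1 for some $k$, so the second is never positive.
Hence, $q$ also holds the worst chore in $A_p \cup A_q$, i.e., $y_q(\ell) = 1$ and $y_p(\ell) = 0$ for some $\ell$.
Using this $\ell$ in \eqref{eq:sum} with $p$ and $q$ swapped, we get
$x_p(k) \le (w_p/w_q)x_q(k)$ for all $k$.

Now let $q$'s second good be the $(k+1)$th best good, and let $t \defeq x_p(k) = x_p(k+1)$.
The last inequality gives $t \le w_p/w_q$.
Inequality \eqref{eq:sum} at $(k+1, 0)$ gives $2 - tw_q/w_p \le 1$.
Hence, $w_p/w_q = t$, which is an integer.
\end{proof}

\subsection{Lower Bounds for Transfers}

\begin{lemma}
\label{lem:range}
Let $a, b, \eta > 0$, where $a/b$ is irrational. There is a number $K_0$ such that in any walk on $\mathbb{R}$
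that starts at 0 and makes at least $K_0$ steps, each $+a$ or $-b$,
the largest and smallest positions differ by more than $a + b - \eta$.
\end{lemma}
\begin{proof}
After $s$ steps, the position is congruent to $sa$ modulo $a+b$.
Since $a/(a+b)$ is irrational, for large $K_0$ the first $K_0$ of these residues meet every open arc of length $\eta$.
The residues of an interval of length $a+b-\eta$ miss such an arc.
\end{proof}

\begin{theorem}
\label{thm:tight}
Suppose $w_p/w_q$ is irrational for some agents $p$ and $q$.
For each $\alpha < 1$, some instance with entitlements $w$ has no ord-WEF$\alpha$T allocation.
For each $\alpha < 1/2$, some instance with entitlements $w$ has no mag-WEF$\alpha$T allocation.
\end{theorem}
\begin{proof}
Suppose $\mathcal{I}_K$ has an ord-WEF$\alpha$T allocation for every $K$.
Envy under $u^{1,1}_{K,0}$ and $u^{1,1}_{0,K}$ is bounded independently of $K$,
so each agent's numbers of goods and of chores tend to infinity with $K$.
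Let $F(k) \defeq \delta_qx_q(k) - \delta_px_p(k)$ and $H(\ell) \defeq \delta_py_p(\ell) - \delta_qy_q(\ell)$.
Under $u^{1,1}_{k,\ell}$, we have $E_{pq} = -E_{qp} = F(k) + H(\ell)$, so
$|F(k) + H(\ell)| \le \alpha(\delta_p + \delta_q)$ for all $k$ and $\ell$. Hence,
\[ (\max F - \min F) + (\max H - \min H) \le 2\alpha(\delta_p + \delta_q). \]
By Lemma~\ref{lem:range}, each bracket is at least $\delta_p + \delta_q - o(1)$ as $K \to \infty$, so $\alpha \ge 1$.

If we delete the chores from $\mathcal{I}_K$, the two kinds of compatibility coincide,
and the same argument without $H$ gives $\alpha \ge 1/2$.
\end{proof}

\section{Picking Sequences Using Magnitude Rankings}
\label{sec:mag}

Picking sequences work for goods because an agent weakly prefers her pick to all later picks,
and because no pick is worth more than one item to anyone.
We first show how to obtain both properties in the presence of chores.
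Then we give the general algorithm, and specialize it to two agents.

\subsection{A Single Pick}

This subsection uses only two facts about the lists:
every chore is in every list, and every good is in some list.

\begin{definition}
A good $g$ \emph{covers} a chore $c$ if $g$ precedes $c$ in some agent's list.
A set $R$ of items is \emph{covered} if its chores can be matched to distinct goods of $R$ that cover them.
A set $B$ is \emph{thin} if $\nu_P(B) \le 1$ for every prefix $P$ of every agent's list.
\end{definition}

A disjoint union of covered sets is covered.
We will let an agent take any thin set that leaves the remaining items covered.
Although her list orders these sets only partially, one of them is best on all of her prefixes at once.

\begin{lemma}
\label{lem:pick}
Let $R$ be covered and let $i$ be an agent. For a prefix $P$ of $L_i$, let
\[ f(P) \defeq \max\{\nu_P(X): X \subseteq R \textrm{ and } R \setminus X \textrm{ is covered}\} \ge 0. \]
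From the lists, we can compute in polynomial time a set $B = \pick(i, R) \subseteq R \cap L_i$ such that
\begin{enumerate}
\item[(a)] $B$ is thin, and both $B$ and $R \setminus B$ are covered;
\item[(b)] $\nu_P(B) = \min(1, f(P))$ for every prefix $P$ of $L_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1}: a set $Y$ that attains $f$ on all prefixes.
\\ For each chore $c \in R$, let $\Gamma_c$ consist of $c$ and the goods in $R$ that cover $c$.
A \emph{transversal} is a set of distinct representatives of the sets $\Gamma_c$; for example, $R \cap C$ is one.
The transversals are the bases of a matroid on $R$, in which independence
can be tested by bipartite matching \cite{Oxley}.
Run the greedy algorithm, scanning first $R \setminus L_i$ and then $R \cap L_i$ from back to front.
It returns a basis $S$ that contains a maximum independent subset of each initial segment of the scan.
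For each prefix $P$ of $L_i$, the set $R \setminus P$ is such a segment.
All bases have the same size, so $S$ minimizes $|S \cap P|$ among transversals.

Let $Y \defeq ((R \cap G \cap L_i) \setminus S) \cup (S \cap C)$.
Each chore of $R \setminus S$ is represented by a good in $S$, so $R \setminus Y$ is covered.
Now let $X \subseteq R$ be any set such that $R \setminus X$ is covered.
The chores of $X$ and the goods matched to the chores of $R \setminus X$ form a transversal $S'$,
which contains no good of $X$. Hence,
\[ \nu_P(X) \le |R \cap G \cap P| - |S' \cap P| \le |R \cap G \cap P| - |S \cap P| = \nu_P(Y). \]
So $\nu_P(Y) = f(P)$ for every prefix $P$ of $L_i$. It follows that
\begin{equation}
\label{eq:exchange}
\textrm{if a chore $c \in Y$ precedes a good $g \in Y$ in $L_i$, then $g$ does not cover $c$.}
\end{equation}
Otherwise, $Y \setminus \{c, g\}$ would have a covered complement in $R$,
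and would beat $Y$ on the prefix ending at $c$.

\textbf{Step 2}: a thin part of $Y$.
\\ Read $Y$ in the order $L_i$, keeping a counter that starts at 0, rises by 1 at each good, and falls by 1 at each chore.
After the prefix $P$, the counter equals $f(P) \ge 0$.
Let $B$ be the set of items at which it moves from 0 to 1 or from 1 to 0. Then (b) holds.

In the order $L_i$, the set $B$ is an alternating sequence $g_1, c_1, g_2, c_2, \ldots$ of goods and chores.
Since $g_k$ covers $c_k$, the set $B$ is covered.
By \eqref{eq:exchange}, $g_{k+1}$ does not cover $c_k$,
so any prefix of any list that contains $g_{k+1}$ also contains $c_k$. Hence, $B$ is thin.

Each chore of $Y \setminus B$ lowers the counter from $h+1$ to $h$ for some $h \ge 1$.
Match it to the last earlier good that raised the counter from $h$ to $h+1$.
These goods are distinct and lie in $Y \setminus B$, so $Y \setminus B$ is covered.
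Hence, $R \setminus B = (R \setminus Y) \cup (Y \setminus B)$ is covered.
\end{proof}

\begin{example}
Suppose all lists are $(g_1, g_2, c_1, c_2, g_3, c_3)$, where the $g_k$ are goods and the $c_k$ are chores.
Then the first pick is $\{g_1, c_2, g_3, c_3\}$ and the second pick is $\{g_2, c_1\}$.
\end{example}

\begin{lemma}
\label{lem:seq}
Let $R_1$ be covered and let $i_1, i_2, \ldots$ be any sequence of agents.
Let $B_s \defeq \pick(i_s, R_s)$ and $R_{s+1} \defeq R_s \setminus B_s$.
\begin{enumerate}
\item[(a)] If $s < t$ and $P$ is a prefix of $L_{i_s}$, then $\nu_P(B_t) \le \nu_P(B_s) \in \{0, 1\}$.
\item[(b)] Once an agent picks $\emptyset$, all her later picks are $\emptyset$.
\item[(c)] If $R_s \neq \emptyset$, then $\pick(k, R_s) \neq \emptyset$ for some agent $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $R_s \setminus B_t = B_s \cup \ldots \cup B_{t-1} \cup R_{t+1}$ is covered, and $B_t$ is thin.
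So (a) follows from Lemma~\ref{lem:pick}(b).
A non-empty pick has $\nu_P = 1$ on the picker's prefix that ends at its first item, so (a) implies (b).

For (c), fix a matching that shows $R_s$ is covered, and take any good $g \in R_s$.
If $g$ is matched to a chore $c$, let $X \defeq \{g, c\}$ and choose $k$ so that $g$ precedes $c$ in $L_k$.
Otherwise, let $X \defeq \{g\}$ and choose $k$ so that $g \in L_k$.
Then $R_s \setminus X$ is covered, and $\nu_P(X) = 1$ for the prefix $P$ of $L_k$ ending at $g$.
By Lemma~\ref{lem:pick}(b), $\pick(k, R_s) \neq \emptyset$.
\end{proof}

\subsection{Algorithm for Any Number of Agents}

If $M$ is not covered, we make it covered by adding dummy goods.
An agent who picks a dummy ends up one good short.
To account for this, we extend the picking sequence backwards in time, and start one turn earlier for each dummy.

Fix $\lambda \in [0, 1]$. For each $k \in \Z$, agent $j$ has a \emph{turn} $(j, k)$ at time $(k - \lambda)\delta_j$.
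Call $b \in \Z^n$ \emph{admissible} if $(b_j - \lambda)\delta_j \le (b_i + 1 - \lambda)\delta_i$ for all $i$ and $j$.
The vector $b = 0$ is admissible; other vectors are needed only in Section~\ref{sec:two}.
A turn $(j, k)$ is \emph{early} if $k \le b_j$, and \emph{late} otherwise.
Sort the turns by time, breaking ties in favor of early turns and then by agent.
If $b$ is admissible, all early turns precede all late turns.
Algorithm~\ref{algo:main} follows this order.

\begin{algorithm}[htb]
\caption{Takes the lists, the entitlements, $\lambda \in [0,1]$, and an admissible $b \in \Z^n$.}
\label{algo:main}
\begin{algorithmic}[1]
\State Let $d = 0$ if $M$ is covered, and $d = |C|$ otherwise.
\State Put a set $D$ of $d$ dummy goods at the front of every list.
\State Set $R = M \cup D$, and $A_j = \emptyset$ for all $j \in [n]$.
\State Let $\sigma$ be the sequence of the last $d$ early turns followed by all late turns.
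\While{$R \neq \emptyset$}
    \State Remove the first turn $(j, k)$ from $\sigma$, and let $B = \pick(j, R)$.
    \State Set $A_j = A_j \cup (B \setminus D)$ and $R = R \setminus B$.
    \State If $B = \emptyset$, remove all turns of $j$ from $\sigma$.
\EndWhile
\State \Return $A$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:main}
Algorithm~\ref{algo:main} runs in polynomial time and outputs an allocation $A$ with $A_i \subseteq L_i$ for all $i$.
For all $i \neq j$ and every prefix $P$ of the original list $L_i$,
\begin{equation}
\label{eq:main}
\delta_j(b_j + \nu_P(A_j)) - \delta_i(b_i + \nu_P(A_i)) \le \lambda\delta_j + (1 - \lambda)\delta_i.
\end{equation}
If $M$ is covered, then also $\nu_P(A_i) \ge 0$.
\end{lemma}
\begin{proof}
A dummy covers every chore, so $M \cup D$ is covered.
By Lemma~\ref{lem:seq}(b), an agent whose turns were removed would only have picked $\emptyset$.
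So by Lemma~\ref{lem:seq}(c), $\sigma$ is non-empty as long as $R$ is.
Each iteration removes an item or an agent, so there are at most $|M| + d + n$ iterations.
For the analysis, we may assume that every turn of the initial sequence $\sigma$ is executed,
since the additional turns all pick $\emptyset$. Let $B_{j,k}$ be the set picked in turn $(j, k)$.

Suppose $R$ still contains a dummy, and fix a matching that shows $R$ is covered.
Let $X$ consist of this dummy and the chore matched to it, if any.
Then $R \setminus X$ is covered and $\nu_D(X) = 1$.
Since $D$ is a prefix of every extended list, Lemma~\ref{lem:pick}(b) shows that the next pick has exactly one dummy.
Hence, each of the $d$ early turns in $\sigma$ takes one dummy, and no late turn takes any.

Fix $i$ and $P$. Let $z(j, k) \defeq \nu_{D \cup P}(B_{j,k})$ for turns in $\sigma$,
and $z(j, k) \defeq 1$ for turns before $\sigma$. Then for every agent $j$, including $i$,
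\begin{equation}
\label{eq:count}
\nu_P(A_j) = \sum_{k \in \Z} \big(z(j, k) - \one[k \le b_j]\big),
\end{equation}
where only finitely many terms are non-zero. Picks are thin, so $z \le 1$ on all turns.
By Lemma~\ref{lem:seq}(a), $z(i, k) \in \{0, 1\}$, and if $z(i, k) = 0$, then $z \le 0$ on all turns after $(i, k)$.
Hence, there is an integer $p$ such that $z(i, k) = \one[k \le p]$ for all $k$.
By \eqref{eq:count}, $b_i + \nu_P(A_i) = p$.

For $j \neq i$, let $(j, q)$ be the last turn of $j$ before $(i, p+1)$.
Then $z(j, k) \le \one[k \le q]$ for all $k$, so $b_j + \nu_P(A_j) \le q$ by \eqref{eq:count}.
The order of turns gives $(q - \lambda)\delta_j \le (p + 1 - \lambda)\delta_i$, and \eqref{eq:main} follows.
Finally, if $M$ is covered, then $d = 0$, so $p \ge b_i$ and $\nu_P(A_i) \ge 0$.
\end{proof}

\begin{theorem}
\label{thm:half}
For every instance and every $\lambda \in [0, 1]$, the output of Algorithm~\ref{algo:main} with $b = 0$ satisfies
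\[ E_{ij} \le (\lambda\delta_j + (1 - \lambda)\delta_i)\max(\gamma_{ij}, \kappa_i) \quad\textrm{for all } i \neq j, \]
under all magnitude-compatible valuations.
In particular, a mag-WEF$\frac12$T allocation always exists and can be computed in polynomial time.
\end{theorem}
\begin{proof}
Magnitude-compatible valuations give the same lists, so the inequality follows from
Lemmas~\ref{lem:prefix} and~\ref{lem:main}. For the last claim, set $\lambda = 1/2$.
\end{proof}

When $M$ is covered, the same algorithm gives WEF1. This condition has a simple meaning.

\begin{theorem}
\label{thm:covered}
For any instance, the following are equivalent:
\begin{enumerate}
\item A mag-IR allocation exists.
\item $M$ is covered.
\item An allocation that is both mag-IR and mag-WEF1 exists.
\end{enumerate}
If they hold, an allocation as in statement 3 can be computed in polynomial time.
\end{theorem}
\begin{proof}
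Let $A$ be mag-IR. For an agent $i$ and $\theta > 0$, let $u(t) \defeq \operatorname{sign}(v_i(t))\one[|v_i(t)| \ge \theta]$.
Then $u + \eps v_i$ is magnitude-compatible with $v_i$ for all $\eps > 0$, so $u(A_i) \ge 0$.
Thus, $A_i$ has at least as many items of value at least $\theta$ as items of value at most $-\theta$.
So for each $k$, the $k$th worst chore of $A_i$ is covered by its $k$th best good. Hence, $M$ is covered.

If $M$ is covered, run Algorithm~\ref{algo:main} with $\lambda = 1$ and $b = 0$.
By Lemmas~\ref{lem:prefix} and~\ref{lem:main}, we get $v_i(A_i) \ge 0$ and $E_{ij} \le \delta_j\gamma_{ij}$
under all magnitude-compatible valuations. This proves statement 3, which clearly implies statement 1.
\end{proof}

\subsection{Algorithm for Two Agents}
\label{sec:two}

\begin{theorem}
\label{thm:two}
For two agents, a mag-WEF1 allocation always exists and can be computed in polynomial time.
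\end{theorem}
\begin{proof}
Let $w_1 \le w_2$, so $\delta_2 \le \delta_1$. By Lemma~\ref{lem:prefix}, the WEF1 condition from $i$ to $j$ holds
if $A_i \subseteq L_i$ and $e_{ij}(P) \le \delta_2$ for all prefixes $P$ of $L_i$.
If there are no chores, use Theorem~\ref{thm:covered}.
Otherwise, let $t_1$ and $t_2$ be the first items of $L_1$ and $L_2$.

\textbf{Case 1}: $t_1$ is a good.
\\ Run Algorithm~\ref{algo:main} on $M \setminus \{t_1\}$ with $\lambda = 1$ and the admissible vector $b = (1, 0)$.
Then give $t_1$ to agent 1.
Before $t_1$ is added, \eqref{eq:main} says that $e_{21} \le 0$ on all prefixes,
so agent 2 has no envy by Lemma~\ref{lem:prefix}. Hence, $E_{21} \le \delta_1\gamma_{21}$ at the end.
Every non-empty prefix of $L_1$ contains $t_1$, so \eqref{eq:main} gives $e_{12} \le \delta_2$ at the end.

\textbf{Case 2}: $t_2$ is a chore.
\\ Run Algorithm~\ref{algo:main} on $M \setminus \{t_2\}$ with $\lambda = 0$ and the admissible vector $b = (-1, 0)$.
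Then give $t_2$ to agent 1.
Before $t_2$ is added, \eqref{eq:main} says that $e_{12} \le 0$ on all prefixes.
Hence, $E_{12} \le \delta_1\kappa_1$ at the end.
Every non-empty prefix of $L_2$ contains $t_2$, so \eqref{eq:main} gives $e_{21} \le \delta_2$ at the end.

\textbf{Case 3}: $t_1$ is a chore and $t_2$ is a good.
\\ Then $v_1(\{t_1, t_2\}) \le 0 \le v_2(\{t_1, t_2\})$.
Allocate $M \setminus \{t_1, t_2\}$ recursively, and give both items to agent 2.
This increases neither $E_{12}$ nor $E_{21}$, and decreases no $\gamma_{ij}$ or $\kappa_i$. So it preserves WEF1.

The procedure uses only the lists and the entitlements, so its output is mag-WEF1.
\end{proof}

\section{Hard Examples for Magnitude Rankings}
\label{sec:hard}

We now show that Theorem~\ref{thm:two} does not extend to more agents.
All instances in this section are \emph{strict}: everyone values every good positively,
and no agent has two items of equal magnitude. We describe them by their lists.

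\subsection{Necessary Conditions}

WEF1 lets an agent choose between deleting a good and deleting a chore.
The next lemma shows that in a mag-WEF1 allocation, a single mixture of the two options must work on all prefixes.

\begin{lemma}
\label{lem:minimax}
Let $A$ be a mag-WEF1 allocation of a strict instance, and let $i \neq j$.
There is a number $\lambda_{ij} \in [0, 1]$ such that for every prefix $P$ of $L_i$,
\[ e_{ij}(P) \le \lambda_{ij}\delta_j\one[P \cap A_j \cap G \neq \emptyset]
    + (1 - \lambda_{ij})\delta_i\one[P \cap A_i \cap C \neq \emptyset]. \]
In particular, $e_{ij}(P) \le \max(\delta_i, \delta_j)$.
\end{lemma}
\begin{proof}
Denote the two indicators by $\phi(P)$ and $\psi(P)$.
Let $a$ be a probability vector on the non-empty prefixes of $L_i$.
Under the additive valuation $\sum_P a_P\nu_P$, we have $E_{ij} = \sum_P a_Pe_{ij}(P)$,
$\gamma_{ij} = \sum_P a_P\phi(P)$, and $\kappa_i = \sum_P a_P\psi(P)$.
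This valuation is magnitude-compatible with $v_i$ if all $a_P > 0$, and is a limit of such valuations otherwise. Hence,
\[ \max_a \min_{\lambda \in [0,1]} \sum_P a_P\big(e_{ij}(P) - \lambda\delta_j\phi(P) - (1 - \lambda)\delta_i\psi(P)\big) \le 0. \]
By von Neumann's minimax theorem, we may exchange the maximum and the minimum.
\end{proof}

We will force some $\lambda_{ij}$ to be large and others to be small,
so that too little envy is allowed around a cycle of agents.

\begin{lemma}
\label{lem:cycle}
Let $n \ge 2$, and let $w_1, \ldots, w_n$ be linearly independent over $\mathbb{Q}$.
Consider a directed cycle through all $n$ agents with a number $W_{ij}$ on each arc $(i, j)$,
where $\sum_{(i,j)} W_{ij} < \sum_i \delta_i$.
Call an integer $h$ \emph{blocked} if every $x \in \Z^n$ with $\sum_i x_i = h$
has $\delta_jx_j - \delta_ix_i > W_{ij}$ on some arc.
Then infinitely many negative integers are blocked.
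\end{lemma}
\begin{proof}
Let $s \defeq (\sum_i \delta_i - \sum_{(i,j)} W_{ij})/n > 0$.
The numbers $W_{ij} + s - \delta_j$ sum to zero around the cycle.
So there is a vector $o \in \mathbb{R}^n$ with $o_j - o_i = W_{ij} + s - \delta_j$ on each arc.
By Kronecker's theorem \cite[Chapter 23]{HW}, the set $\{tw: t \le t_0\}$ is dense modulo $\Z^n$ for every $t_0$.
Hence, there are arbitrarily negative $t$ for which some $y \in \Z^n$ has $|\delta_iy_i - t - o_i| < s/2$ for all $i$.
Let $h \defeq 1 + \sum_i y_i$, which tends to $-\infty$ with $t$.

Suppose $x \in \Z^n$ has sum $h$. Then $x_k > y_k$ holds for some agents $k$ but not for all.
So some arc $(i, j)$ has $x_i \le y_i$ and $x_j \ge y_j + 1$. On this arc,
$\delta_jx_j - \delta_ix_i > \delta_j + o_j - o_i - s = W_{ij}$.
\end{proof}

If $P$ is a prefix of all the lists, we can take $x_i = \nu_P(A_i)$.
Thus, if $\nu_P(M)$ is blocked, every allocation has $e_{ij}(P) > W_{ij}$ on some arc.

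\subsection{Four or More Agents}

\begin{theorem}
\label{thm:four}
Let $n \ge 4$, and let $w_1, \ldots, w_n$ be linearly independent over $\mathbb{Q}$.
Then some strict instance with entitlements $w$ has no mag-WEF1 allocation.
\end{theorem}
\begin{proof}
Number the agents so that $\delta_1 > \ldots > \delta_n$, and let $\eta \defeq (\delta_2 - \delta_3)/3$.
On the cycle $1 \to 3 \to 4 \to \ldots \to n \to 2 \to 1$, set
\[ W_{13} = \delta_3 + \eta, \quad W_{k,k+1} = \delta_k \;\;(3 \le k < n), \quad
W_{n2} = \delta_n + \eta, \quad W_{21} = \delta_1. \]
These sum to $\sum_i \delta_i - \eta$, so Lemma~\ref{lem:cycle} applies.

Take $K$ goods and $T$ chores. Agents 2 and $n$ have the list $(c_1, \ldots, c_T, g_1, \ldots, g_K)$,
and all other agents have the list $(g_1, \ldots, g_K, c_1, \ldots, c_T)$.
Suppose $A$ is mag-WEF1, and let $\lambda_{ij}$ be as in Lemma~\ref{lem:minimax}.
That lemma gives $e_{ij}(M) \le W_{ij}$ on all arcs except possibly $(1, 3)$ and $(n, 2)$.

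\textbf{The arc $(1, 3)$.}
Since $e_{1j}(G) \le \delta_1$ for all $j$, agent 1 has at least $Kw_1/\sum_j w_j - 1$ goods.
The sets $\{g_1, \ldots, g_k\}$ are prefixes of both $L_1$ and $L_3$, and contain no chores.
So on these sets, $e_{13} = -e_{31}$ stays in $[-\delta_1, \lambda_{13}\delta_3]$.
It moves by $+\delta_3$ at each good of agent 3, and by $-\delta_1$ at each good of agent 1.
By Lemma~\ref{lem:range}, $\lambda_{13} \to 1$ as $K \to \infty$, uniformly in $T$ and $A$.
So we can fix $K$ such that $e_{13}(M) \le \lambda_{13}\delta_3 + (1 - \lambda_{13})\delta_1 \le W_{13}$.

\textbf{The arc $(n, 2)$.}
Some agent $i$ has $\nu_M(A_i) \le (K - T)/n$, and $\delta_2\nu_M(A_2) \le \delta_i\nu_M(A_i) + \delta_1$.
So agent 2's number of chores tends to infinity with $T$.
The sets $\{c_1, \ldots, c_\ell\}$ are prefixes of both $L_2$ and $L_n$, and contain no goods.
So on these sets, $e_{n2} = -e_{2n}$ stays in $[-\delta_2, (1 - \lambda_{n2})\delta_n]$,
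moving by $+\delta_n$ at each chore of agent $n$ and by $-\delta_2$ at each chore of agent 2.
By Lemma~\ref{lem:range}, $\lambda_{n2} \to 0$ as $T \to \infty$, uniformly in $A$.
Hence, $e_{n2}(M) \le \lambda_{n2}\delta_2 + (1 - \lambda_{n2})\delta_n \le W_{n2}$ for all large $T$.

Choosing a large $T$ such that $K - T$ is blocked gives a contradiction.
\end{proof}

\subsection{Three Agents}

The previous proof uses two disjoint pairs of agents. For three agents, we instead make the goods scarce.

\begin{theorem}
\label{thm:three}
Let $n = 3$. Suppose $w$ is sufficiently close to $(1/7, 1/6, 1/5)$ and its coordinates are linearly independent over $\mathbb{Q}$.
Then some strict instance with entitlements $w$ and four goods has no mag-WEF1 allocation.
\end{theorem}
\begin{proof}
Let $\eps_1 \defeq (\delta_1 - \delta_3)^2/\delta_3$ and $\eps_2 \defeq (\delta_1 - \delta_2)^2/\delta_1$.
At $\delta = (7, 6, 5)$, these equal $4/5$ and $1/7$. So near this point,
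\[ \delta_3 < \delta_2 < \delta_1 < 2\delta_3, \qquad \eps_1 + \eps_2 < \delta_1 - \delta_2,
\qquad \eps_1 < \delta_2 - \delta_3. \]
Hence, Lemma~\ref{lem:cycle} applies to the cycle $1 \to 3 \to 2 \to 1$ with each of
\begin{align*}
(W_{13}, W_{32}, W_{21}) &\defeq (\delta_3 + \eps_1,\; \delta_2,\; \delta_2 + \eps_2),
\\ (W'_{13}, W'_{32}, W'_{21}) &\defeq (\delta_3 + \eps_1,\; \delta_3,\; \delta_1).
\end{align*}
Choose $0 < T < T'$ such that $4 - T$ is blocked for $W$ and $4 - T'$ is blocked for $W'$. Let
\begin{align*}
L_1 = L_3 &\defeq (g_1, \ldots, g_4, c_1, \ldots, c_{T'}),
\\ L_2 &\defeq (c_1, \ldots, c_T, g_1, \ldots, g_4, c_{T+1}, \ldots, c_{T'}).
\end{align*}
Both $Q \defeq G \cup \{c_1, \ldots, c_T\}$ and $M$ are prefixes of all three lists. Suppose $A$ is mag-WEF1.

If the agents hold $a_1, a_2, a_3$ goods in a prefix $\{g_1, \ldots, g_k\}$, then Lemma~\ref{lem:minimax} gives
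$(a_j - 1)\delta_j \le a_i\delta_i$ for $i \in \{1, 3\}$ and $j \neq i$. In particular,
\[ \max(a_1, a_2) \le \max(a_3, 1) \qquad\textrm{and}\qquad (a_3 - 1)\delta_3 \le a_1\delta_1. \]
For $k = 4$, the first inequality forces $a_3 \ge 2$.
The second then forces $a_1 \ge 1$, and rules out $(a_1, a_2, a_3) = (1, 0, 3)$.
So the goods are split as $(2, 0, 2)$ or $(1, 1, 2)$.

Just before agent 3's second good, we have $a_3 = 1$, and hence $a_1 \le 1$.
So the prefix ending with that good gives $2\delta_3 - \delta_1 \le \lambda_{13}\delta_3$,
i.e., $1 - \lambda_{13} \le (\delta_1 - \delta_3)/\delta_3$. Thus, every prefix $P$ of $L_1$ satisfies
\[ e_{13}(P) \le \delta_3 + (1 - \lambda_{13})(\delta_1 - \delta_3) \le \delta_3 + \eps_1. \]

\textbf{Case 1}: the goods are split as $(2, 0, 2)$.
\\ Agent 2 has no good, so $e_{32}(M) \le \delta_3$. Also, $e_{21}(M) \le \delta_1$.
This contradicts the choice of $T'$.

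\textbf{Case 2}: the goods are split as $(1, 1, 2)$.
\\ Let $e \defeq e_{21}(Q)$, $\Delta \defeq \delta_1 - \delta_2$, and $\mu \defeq 1 - \lambda_{21}$.
Applying Lemma~\ref{lem:minimax} to the prefixes $Q \setminus G$ and $Q$ of $L_2$, we get
\[ e - \Delta \le \mu\delta_2 \qquad\textrm{and}\qquad e \le \delta_1 - \mu\Delta. \]
Multiplying these by $\Delta$ and $\delta_2$, respectively, and adding gives $\delta_1e \le \Delta^2 + \delta_1\delta_2$.
So $e_{21}(Q) \le \delta_2 + \eps_2$. Also, $e_{32}(Q) \le \delta_2$.
This contradicts the choice of $T$.
\end{proof}

Irrational entitlements are only a tool in these proofs.
For fixed valuations, the set of $w$ for which a given allocation is mag-WEF1 is closed in $\mathbb{R}^n_{>0}$,
and there are finitely many allocations.
So each of our examples remains a counterexample for all nearby entitlements.
By scaling, there are counterexamples with integer entitlements for every $n \ge 3$.

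\section{Conclusion and Open Problems}

Letting agents weigh a good against a chore halves the worst-case envy of algorithms based on rankings,
from one transfer to half a transfer.
It also removes the obstacle to WEF1 found in \cite{GS} when there are two agents or the items are covered.
With more agents a different obstacle appears, and comparisons between two items no longer suffice for WEF1.

For ordinary rankings, we characterized the entitlements that always allow WEF1.
For magnitude rankings, an exact characterization is open.
For example, we do not know whether mag-WEF1 allocations always exist
when the entitlements take only two distinct values.
It is also open whether comparisons between bundles of at most $k$ items suffice for WEF1,
for some absolute constant $k$.

\begin{thebibliography}{99}
\small

\bibitem{ABL}
H.~Aziz, X.~Bu, X.~Lu, S.~Mackenzie, M.~Suzuki, B.~Tao, and T.~Walsh.
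Best-of-both-worlds fairness for mixed goods and chores. arXiv:2607.10232, 2026.

\bibitem{ACIW}
H.~Aziz, I.~Caragiannis, A.~Igarashi, and T.~Walsh.
Fair allocation of indivisible goods and chores.
\emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem{ALMS}
H.~Aziz, X.~Lu, S.~Mackenzie, and M.~Suzuki.
Fair division with indivisible goods, chores, and cake. Preprint, 2025.

\bibitem{BV}
S.~Barman and P.~Verma.
Introspectively envy-free and efficient allocation of indivisible mixed manna. arXiv:2509.18673, 2025.

\bibitem{CISZ}
M.~Chakraborty, A.~Igarashi, W.~Suksompong, and Y.~Zick.
Weighted envy-freeness in indivisible item allocation.
\emph{ACM Transactions on Economics and Computation}, 9(3), 2021.

\bibitem{CSS}
M.~Chakraborty, E.~Segal-Halevi, and W.~Suksompong.
Weighted fairness notions for indivisible items revisited.
\emph{ACM Transactions on Economics and Computation}, 12(3), 2024.

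\bibitem{GS}
J.~Garg and E.~Sharma.
EF1 for mixed manna with unequal entitlements. arXiv:2410.12966, 2024.

\bibitem{SHY}
M.~Hajiaghayi, M.~Springer, and H.~Yami.
Almost envy-free allocations of indivisible goods or chores with entitlements. arXiv:2305.16081, 2023.

\bibitem{HW}
G.~H.~Hardy and E.~M.~Wright.
\emph{An Introduction to the Theory of Numbers}. Oxford University Press, 6th edition, 2008.

\bibitem{HSVX}
H.~Hosseini, S.~Sikdar, R.~Vaish, and L.~Xia.
Fairly dividing mixtures of goods and chores under lexicographic preferences. arXiv:2203.07279, 2022.

\bibitem{LLTZ}
Z.~Lin, S.~Liu, B.~Tao, and S.~Zhou.
Almost envy-freeness for additive mixed manna with entitlements: Deterministic and randomized guarantees.
arXiv:2609.02724, 2026.

\bibitem{Oxley}
J.~Oxley. \emph{Matroid Theory}. Oxford University Press, 2nd edition, 2011.

\bibitem{Teh}
N.~Teh. Weighted fair division of indivisible mixed manna. arXiv:2609.01580, 2026.

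\bibitem{WZZ}
X.~Wu, C.~Zhang, and S.~Zhou.
Weighted EF1 allocations for indivisible chores. arXiv:2301.08090, 2023.

\end{thebibliography}

\end{document}
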